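\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newcommand{\F}{\mathbb F}
\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathbb H}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\eps}{\epsilon}
\newcommand{\s}{\star}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Prob}{\mathbb P}

\title{Rank Expanders and Stable Recovery of Positive Semidefinite Matrices at the Dimension Count}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distinguishing all complex $n\times n$ positive semidefinite (PSD) matrices of rank $r\le n/2$ takes $(1-o(1))4r(n-r)$ linear measurements. We show that stability and efficient decoding cost asymptotically nothing more. For every $\eps>0$, all large $n$ and all $r\le n/2$, we give a randomized design with $(1+\eps)4r(n-r)$ measurements and a polynomial time decoder based on semidefinite programming. With high probability, every PSD matrix is recovered with an error linear in the noise and in its distance from rank $r$. The constants are large, but they depend only on $\eps$, and not on the dimension, the rank or the condition number. We also show that $1+\eps$ measurements per degree of freedom suffice for list recovery: every PSD matrix of rank $r$ in the unit Frobenius ball is within $\delta$ of one of $\delta^{-O_\eps(1)}$ computed candidates, under noise up to $\delta^{O_\eps(1)}$. Both counts are asymptotically optimal. For real matrices the same guarantees hold with half as many measurements.
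\end{abstract}

\section{Introduction}
Recovering a low rank PSD matrix from few linear measurements is the problem behind phase retrieval, covariance sketching and quantum state tomography. Let $\beta=1$ for real matrices and $\beta=2$ for complex ones. An $n\times n$ PSD matrix of rank $r\le n/2$ has about $\beta r(n-r/2)$ real degrees of freedom, and the difference of two such matrices has about $2\beta r(n-r)$. In the complex case the second number is the threshold for injectivity: $4r(n-r)$ measurements suffice, and $(1-o(1))4r(n-r)$ are necessary for topological reasons \cite{HMW,KVW}.

Efficient methods that work for all such matrices are mainly of two kinds. Convex programs with random measurements have dimension-free error bounds once there are $Cnr$ measurements \cite{CP,KKRT}. They do not reach the threshold. For $r\ll n$, trace minimization with Gaussian measurements needs about three measurements per degree of freedom even for a single matrix \cite{OH,ALMT}, whereas injectivity needs two. Algebraic designs come much closer. Chen et al.\ \cite{Chen} and Kech \cite{Kech} obtain exact recovery by a semidefinite program from $4r(n-r)+n-2r$ measurements, and Forbes and Shpilka \cite{FS} give an exact decoder for general matrices. These designs come with no dimension-free error bound. Kech proves a linear bound with an unspecified constant and leaves its estimation open.

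Khajehnejad, Oymak and Hassibi \cite{KOH} asked what can be gained by designing the operator together with the decoder, as expanders and Reed--Solomon codes do for sparse vectors. They introduced the rank expanders $X\mapsto\sum_iG_iXG_i^*$ and used them to recover PSD matrices from $O(nr)$ noiseless measurements. How far can design go? Can one operator be optimal in its number of measurements, stable, and efficiently decodable?

We show that it can, for every $\eps>0$, all large $n$ and all $r\le n/2$. There are three results. First, we construct a random operator with $(1+\eps)2\beta r(n-r)$ measurements that is stably injective on PSD matrices of rank $r$ (Theorem \ref{thm:inj}). Second, we decode it in polynomial time (Theorem \ref{thm:main}). For all PSD $X$ and all noise vectors $e$, the output satisfies
\[
\|\hat X-X\|_F\le C(\eps)\Big(\|e\|_2+\frac{\|X-[X]_r\|_\s}{\sqrt r}\Big)
\]
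up to a term that halves with each iteration, where $[X]_r$ is the best approximation of rank $r$. Third, if a short list of candidates is acceptable, then $(1+\eps)\beta r(n-r/2)$ measurements suffice (Theorem \ref{thm:list}). In this last result the error is a fixed power of the relative noise level. Over $\mathbb C$ both counts are asymptotically optimal. Over $\R$ we claim optimality only for the second.

The operator first applies a rank expander of \cite{KOH}, which makes the rank proportional to the size of the matrix. It then measures the result along a bounded number of block antidiagonals. The antidiagonal order comes from the algebraic designs \cite{HMW,Chen,Kech,FS}, and the triangular arrangement of Gaussian blocks resembles spatial coupling \cite{DJM}. Using boundedly many blocks keeps errors from growing with $n$, but the linear systems met by the decoder may then be singular. The main observation is that each has only boundedly many small singular values, simultaneously for all inputs. The decoder can therefore enumerate the missing coordinates, much as in linear-algebraic list decoding \cite{GW}.

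Our measurement matrices are general Hermitian matrices rather than rank one, and positivity of $X$ is essential to the proofs. The constant $C(\eps)$ grows very quickly, and we make no claim of practical efficiency.

\section{Basic Definitions and Lemmas}
Let $\F$ be $\R$ or $\mathbb C$, and let $\HH^n$ be the real space of Hermitian $n\times n$ matrices over $\F$. The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_\s$. We abbreviate $|W|_r=\|W\|_\s/\sqrt r$. For a subspace $V$, $P_V$ is the orthogonal projection onto it and $Q_V=I-P_V$. The distance between two subspaces is $\|P_V-P_{V'}\|$.

For Hermitian $W$ with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, let $[W]_k$ be a nearest PSD matrix of rank at most $k$, obtained by keeping the $k$ largest positive eigenvalues. Put $\tau_k(W)=\sum_{i>k}\max(\lambda_i,0)$. The function $\tau_k$ is monotone in the PSD order and $1$-Lipschitz in nuclear norm \cite{Bhatia}. For $X\succeq0$ it equals $\|X-[X]_k\|_\s$. If $Y\succeq0$, the Cauchy--Schwarz inequality for $Y^{1/2}SS^*Y^{1/2}$ and $Y^{1/2}TT^*Y^{1/2}$ gives
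\begin{equation}\label{eq:cs}
\|S^*YT\|_F^2\le\|S^*YS\|_F\,\|T^*YT\|_F .
\end{equation}

The notation $O(\cdot)$ hides absolute constants. Unless stated otherwise, $C$ and $c$ are positive constants that depend only on $\eps$ and may change from line to line, and $n\ge C$. \emph{With high probability} means with probability at least $1-Ce^{-cn}$. An \emph{operation} is a matrix product, a spectral decomposition or a semidefinite program of size polynomial in $n$. Polynomial time refers to this model; we do not discuss bit complexity.

A \emph{Gaussian map} with $M$ rows has independent $N(0,1/M)$ entries in an orthonormal basis. We use the following standard facts.

\begin{lem}\label{lem:std}
\begin{enumerate}
\item[(a)] For $0<\delta\le1$, the unit ball of a $D$-dimensional real normed space has a $\delta$-net of size $(3/\delta)^D$. The $k$-dimensional subspaces of $\F^p$ have a $\delta$-net of size $O(1/\delta)^{\beta k(p-k)}$ \cite{Szarek}.
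\item[(b)] A standard Gaussian vector $g\in\R^D$ satisfies $\Prob(\|g\|_2\le x\sqrt D)\le(2x)^D$.
\item[(c)] With probability $1-2e^{-\Omega(M)}$, a Gaussian map $\Gamma$ on $\HH^p$ with $M$ rows satisfies
\[
\big|\,\|\Gamma Z\|_2-\|Z\|_F\big|\le\tfrac12\|Z\|_F+O(\sqrt{p/M})\|Z\|_\s\quad\text{for all }Z.
\]
\end{enumerate}
\end{lem}
Part (c) is the matrix deviation inequality \cite{LMPV} for the set $\{\|Z\|_F+\lambda\|Z\|_\s\le1\}$, which has radius at most $1$ and Gaussian width $O(\sqrt p/\lambda)$.

\begin{lem}\label{lem:ball}{\bf (Products of Gaussian Matrices.)}
Let $U,V\in\F^{h\times k}$ have independent Gaussian entries of variance $1/h$. Let $D$ be real, diagonal and invertible, and let $h'$ be an integer with $h/2\le h'\le h-k$. Then
\[
\Prob(\|UDV^*\|_\s\le x)\le\big(O(x/k)^k/|\det D|\big)^{\beta h'}.
\]
\end{lem}
\begin{proof}
Condition on $U$ and put $T=(U^*U)^{1/2}D$, so that $\|UDV^*\|_\s=\|TV^*\|_\s$. The first $h'$ columns of $TV^*$ have joint density at most $|\det T|^{-\beta h'}O(h)^{\beta kh'/2}$. By Urysohn's inequality \cite{Pisier}, the nuclear ball of radius $x$ in $\F^{k\times h'}$ has at most the volume of a Euclidean ball of radius $O(x/\sqrt k)$. So the conditional probability is at most $O(x/k)^{\beta kh'}|\det T|^{-\beta h'}$.

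Now $\det U^*U$ is a product of independent variables $\chi^2_{\beta(h-i)}/(\beta h)$, $0\le i<k$. With $z=\beta h'/2$, the moment of order $-z$ of each factor is
\[
(\beta h/2)^z\,\frac{\Gamma(\beta(h-i)/2-z)}{\Gamma(\beta(h-i)/2)}\le(\beta h/2)^z\frac{\Gamma(1/2)}{\Gamma(z+1/2)}=O(1)^{h'},
\]
by log-convexity of the gamma function. Averaging over $U$ finishes the proof.
\end{proof}

The next lemma lets us solve nearly square systems on adversarially chosen subspaces.

\begin{lem}\label{lem:corank}{\bf (Bounded Corank.)}
Let $\Gamma$ be a Gaussian map on $\HH^p$ with $M$ rows. Let $\mathfrak L$ be a family of subspaces of $\HH^p$ of dimension at most $M-\Delta$, whose elements have rank at most $q$. Suppose that $M\le\kappa\Delta$ and $pq\le\kappa\Delta$, and that $\mathfrak L$ has an $\alpha$-net of size $\alpha^{-\kappa\Delta}$ for each $\alpha\le1/2$. Then the following hold with probability $1-3e^{-\Omega(\Delta)}$ for all $L\in\mathfrak L$, with $k,c,C$ depending only on $\kappa$.
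\begin{enumerate}
\item[(a)] $\Gamma|_L$ has fewer than $k$ singular values below $c$.
\item[(b)] Given $L$, a vector $v$, a number $\theta>0$ and a ball of radius $R$ in $L$, one can list $(2+CR/\theta)^k$ matrices so that every $w$ in the ball with $\|\Gamma w-v\|_2\le\theta$ is within $C\theta$ of one of them.
\end{enumerate}
\end{lem}
\begin{proof}
Take $k=\lceil2\kappa\rceil$ and $\alpha\le1/(4\sqrt k)$. By Lemma \ref{lem:std}(c) we may assume that $\|\Gamma Z\|_2\le C\|Z\|_F$ whenever $Z$ has rank at most $2q$. Suppose $Z_1,\dots,Z_k\in L$ are orthonormal and $\|\Gamma Z_i\|_2\le\alpha$. Project them onto the nearest subspace of the net, and round to an $\alpha$-net of its unit ball. The resulting $Z_i'$ satisfy $\|Z_i-Z_i'\|_F\le2\alpha$ and $\|\Gamma Z_i'\|_2\le C\alpha$.

The tuple $(Z_i')$ has least singular value at least $1/2$, so $\Gamma$ has Hilbert--Schmidt norm at most $C\alpha\sqrt k$ on its span. For a fixed tuple this has probability at most $(C\alpha)^{kM}$. The union bound gives
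\[
\alpha^{-\kappa\Delta}(3/\alpha)^{k(M-\Delta)}(C\alpha)^{kM}\le(C\alpha^{1/2})^{k\Delta},
\]
which is below $e^{-\Delta}$ for a small constant $\alpha$. This proves (a). For (b), invert $\Gamma|_L$ along the singular directions with value at least $c$, and use a grid of mesh $\theta$ along the others.
\end{proof}

\section{Rank Expanders and the Proposed Operator}
\subsection{The Measurement Operator}\label{sec:op}
It suffices to prove the measurement counts with $1+O(\eps)$ in place of $1+\eps$. We may take $1/\eps$ to be a large even integer. Put $K=\eps^{-6}$. After padding $X$ with zeros, we may assume that $K$ divides $n$. The first stage of the operator is
\[
\Phi(X)=\sqrt d\,\sum_{i=1}^dG_iXG_i^*\in\HH^m ,
\]
with parameters that depend on the rank.
\begin{itemize}
\item \emph{Case I: $r\ge\eps^4n$.} Take $d=1$, $m=n$ and $G_1=I$.
\item \emph{Case II: $r<\eps^4n$.} Take $d=\lceil\eps^2\sqrt{n/r}\rceil$, and let $m$ be the least multiple of $K$ with $md\ge(2+20\eps)n$. The $G_i\in\F^{m\times n}$ have independent Gaussian entries of variance $1/(md)$.
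\end{itemize}
Put $t=dr$ and $s=m/K$. In both cases $\eps^4/3\le t/m\le1/2$, $s\le\eps t$ and $nr\le mt\le3nr$. In Case II we also have $t\le2\eps^4m$ and $md\le(2+21\eps)n$. The map $\Phi$ sends PSD matrices of rank $r$ to PSD matrices of rank at most $t$. With high probability the matrix $G$ obtained by stacking the $G_i$ has $\|G\|\le3$, and then
\begin{equation}\label{eq:phi}
\|\Phi(W)\|_\s\le9\sqrt t\,|W|_r,\qquad\|\Phi(W)\|_F\le9d\,\|W\|_F .
\end{equation}

Divide $Y\in\HH^m$ into $K\times K$ blocks $Y_{ab}$ of size $s$. Let $\pi_jY$ be obtained by zeroing the blocks with $a+b>j$. Let $F_{\le a}$ be the span of the first $a$ blocks of coordinates, and $F_{>a}$ its orthogonal complement, which is zero for $a\ge K$. Put $j_0=\lceil2t/s\rceil$, and let $\ell=2K$ in Case I and $\ell=K$ in Case II. Define
\[
u_j=m-js/2,\qquad\mu_j=\beta s\min(t,u_j),\qquad N_j=\sum_{j<i\le\ell}\mu_i .
\]
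Summation gives
\begin{equation}\label{eq:N}
N_j=\begin{cases}\beta\rho(2u_j-\rho)+O(ts),\quad\rho=\min(t,u_j),&\text{in Case I},\\ \beta t(m-js)&\text{in Case II}.\end{cases}
\end{equation}
With $Y=\Phi(X)$, the operator is
\[
\B X=\Big(\Gamma_0X,\ \Psi Y,\ \Gamma_1X,\ \pi_{j_0}Y,\ (\Lambda_j\pi_jY)_{j_0<j\le\ell}\Big).
\]
Here $\Gamma_0,\Psi,\Gamma_1,\Lambda_j$ are independent Gaussian maps. The maps $\Gamma_0$ and $\Psi$ have $\lceil\eps nr\rceil$ rows, $\Gamma_1$ has $\lceil C_0\eps nr\rceil$ rows for a large absolute constant $C_0$, and $\Lambda_j$ has $\lceil\mu_j+12\eps ts\rceil$ rows. The corner $\pi_{j_0}Y$ is recorded in an orthonormal basis. By (\ref{eq:N}), the number of measurements is
\[
\beta t^2+N_{j_0}+O(\eps nr)\le(1+O(\eps))\,2\beta r(n-r).
\]

Write $\B_0X=(\Gamma_0X,\Psi\Phi(X))$. Since $m^2\le Cts$, Lemma \ref{lem:std}(c) shows that $\Psi$ and the $\Lambda_j$ have norm at most $C$ with high probability. The same lemma and (\ref{eq:phi}) give, for all $W\in\HH^n$,
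\begin{equation}\label{eq:flat}
\|W\|_F+\|\Phi(W)\|_F+\|\B W\|_2\le C\big(|W|_r+\|\B_0W\|_2\big),
\end{equation}
and also $\|\B\|\le C\sqrt{n/r}$.

A noise bound has meaning only after the scale of the operator is fixed. We call $\A$ \emph{normalized} if $\A(X)=\sqrt{n/r}\,(\tr A_iX)_{i\le M}$ for orthonormal $A_1,\dots,A_M\in\HH^n$. This is the scale of a Gaussian map with about $nr$ rows. Take the $A_i$ to be an orthonormal basis of the row space of $\B$. Then $\B=D\A$ with $\|D\|\le C$, so noisy values of $\A(X)$ give values of $\B X$ with at most $C$ times as much noise. We may therefore work with $\B$.

\subsection{Stable Injectivity}
\begin{thm}\label{thm:inj}{\bf Stable Injectivity.}
With high probability, all $W\in\HH^n$ satisfy
\begin{align}
|W|_r&\le C\Big(\|\B W\|_2+\frac{\tau_r(W)+\tau_r(-W)}{\sqrt r}\Big),\label{eq:I}\\
|W|_r&\le C\Big(\|\B W\|_2+\frac{\tau_r(-W)}{\sqrt r}+\|\pi_\ell\Phi(W)\|_F\Big).\label{eq:II}
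\end{align}
\end{thm}

The reason is a count of dimensions. If $\Phi(W)$ vanishes up to the $j$th antidiagonal, only about $N_j$ of the measurements can detect $W$. But the differences $W$ with this property form a set of dimension about $N_j$. Two lemmas make this quantitative. The first is a robust form of the lemma behind the decoder of \cite{KOH}. In Case II, let $G_i'$ consist of the first $m/2$ rows of $G_i$, and let $\Phi'(X)$ be the leading $m/2\times m/2$ submatrix of $\Phi(X)$.

\begin{lem}\label{lem:exp}{\bf (Robust Expansion.)}
In Case II the following holds with high probability. For every subspace $V\subset\F^{m/2}$ of dimension at most $2t$, the eigenvectors of $H_V=\sum_iG_i'^*Q_VG_i'$ with eigenvalue below $c$ span a subspace $S$ of dimension less than $r/\eps$. Moreover, every $Z\succeq0$ satisfies
\[
\sqrt d\,\tr(Q_SZ)\le C\tr(Q_V\Phi'(Z)),\qquad\|Q_SZQ_S\|_F\le C\|Q_V\Phi'(Z)Q_V\|_F .
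\]
\end{lem}
\begin{proof}
For the first claim we may enlarge $V$ to dimension $2t$. Put $k=r/\eps$. Suppose $H_V\preceq\alpha^2I$ on a subspace $E$ of dimension $k$. Since $\|G\|\le3$, rounding $V$ and $E$ to $\alpha$-nets gives a pair with $\sum_i\|Q_VG_i'P_E\|_F^2\le49\alpha^2k$.

We have $d(m/2-2t)\ge(1+9\eps)n$. So for small $\alpha$ and a fixed pair, this event has probability at most $(C\alpha)^{\beta k(1+9\eps)n}$. There are at most $(C/\alpha)^{\beta(tm+kn)}$ pairs. The product is at most $C^{nr}\alpha^{6\beta nr}$, which proves the claim when $\alpha$ is a small constant.

The trace inequality follows from $H_V\succeq cQ_S$. For the other one, use the singular value decomposition of $Q_SZ^{1/2}$ to write $Z=\sum_iz_iz_i^*$ with the vectors $Q_Sz_i$ orthogonal. The PSD matrix $T_i=Q_V\Phi'(z_iz_i^*)Q_V$ has rank at most $d$ and trace at least $c\sqrt d\|Q_Sz_i\|_2^2$. Hence
\[
\Big\|\sum_iT_i\Big\|_F^2\ge\sum_i\|T_i\|_F^2\ge c^2\sum_i\|Q_Sz_i\|_2^4=c^2\|Q_SZQ_S\|_F^2.\qedhere
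\]
\end{proof}

For $j_0\le j<\ell$, let $\mathcal W_j$ be the set of differences of two PSD matrices of rank at most $r$. Let $\mathcal W_\ell$ be the larger set of Hermitian matrices of rank at most $2r/\eps$.

\begin{lem}\label{lem:cover}{\bf (Covering.)}
For each $\delta\in(0,1/2)$ there is $\alpha=\alpha(\eps,\delta)\in(0,\delta]$ such that, with high probability, each set
\[
\mathcal S_j(\delta)=\{W\in\mathcal W_j:\ |W|_r\le2,\ \|\pi_j\Phi(W)\|_\s\le\alpha\sqrt t\},\qquad j_0\le j\le\ell,
\]
is covered by $C^{nr}\delta^{-N_j-O(\eps nr)}$ balls of $|\cdot|_r$-radius $C\delta$. The constant $C$ does not depend on $\delta$.
\end{lem}
\begin{proof}[Proof in Case I]
Here $\Phi$ is the identity and $t=r$. The case $j=\ell$ is trivial. Otherwise put $g=\lfloor j/2\rfloor$, $u=n-gs$ and $\rho=\min(r,u)$, and take $W\in\mathcal S_j(\delta)$. We write $\approx$ for equality up to an error whose $|\cdot|_r$-norm tends to zero with $\alpha$, uniformly in $n$, $r$ and $W$.

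\noindent{\bf Step 1: a subspace.} Write $W=UU^*-VV^*$ with $U,V\in\F^{n\times r}$ and $\|U\|_F^2+\|V\|_F^2=\|W\|_\s$. Let $U_1,V_1$ be their first $gs$ rows. By the Powers--St\o rmer inequality \cite{PS},
\[
\min_{O\text{ unitary}}\|U_1-V_1O\|_F^2\le\|(U_1U_1^*)^{1/2}-(V_1V_1^*)^{1/2}\|_F^2\le\|U_1U_1^*-V_1V_1^*\|_\s\le\alpha\sqrt r .
\]
Replace $V$ by $VO$. The matrix $W$ is the Hermitian part of $(U-V)(U+V)^*$. Zeroing the first $gs$ rows of $U-V$ shows that $Q_EWQ_E\approx0$ for some $\rho$-dimensional $E\subset F_{>g}$.

\noindent{\bf Step 2: a flag.} Let $J_a$ be the projection onto the $a$th block of coordinates. For $a\le g$ we have $Q_EWJ_a\approx0$ and $P_{F_{\le j-a}}WJ_a\approx0$. We perturb $E$, for $a=1,\dots,g$ in turn, to arrange that
\[
WJ_a\approx P_{E_a}WJ_a,\qquad E_a=E\cap F_{>j-a}.
\]
Suppose all errors so far are at most $\theta^2$. Split $E=E'\oplus E''$, where $E'$ is spanned by the singular vectors of $P_{F_{\le j-a}}|_E$ with singular value at most $\theta$. Then $|P_{E''}WJ_a|_r\le C\theta$. Replace $E'$ by its projection onto $F_{>j-a}$. This moves $E$ by $O(\theta)$ inside $F_{>g}$ and fixes the earlier spaces $E_1,\dots,E_{a-1}$ pointwise. The required relation now holds for $a$ too, and all errors are at most $C\theta$. There are at most $K$ such steps.

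Let $R=P_{F_{>g}}$. For small enough $\alpha$, it follows that $W$ is within $\delta$ of
\[
\Pi W=\sum_{a\le g}(P_{E_a}WJ_a+J_aWP_{E_a})+RWR-(R-P_E)W(R-P_E).
\]
As an operator for $|\cdot|_r$, $\Pi$ has norm at most $C$ and is $C$-Lipschitz in the flag $E_1\subset\dots\subset E_g\subset E_{g+1}:=E$.

\noindent{\bf Step 3: counting.} Fix the dimensions $q_a=\dim E_a$, for which there are at most $(r+1)^K$ choices. Put $q_0=0$ and $p_a=q_a-q_{a-1}$. Let $n_a=\dim F_{>j-a}$ for $a\le g$, and $n_{g+1}=u$. Choosing the successive orthogonal increments from the nets of Lemma \ref{lem:std}(a) gives a $C\delta$-net of flags of size $(C/\delta)^{\beta\sum p_a(n_a-q_a)}$. For each flag, the range of $\Pi$ has dimension $\beta s\sum_{a\le g}q_a+\beta\rho(u-\rho/2)+O(r)$, and we take a $\delta$-net of its ball of radius $C$. The total exponent of $C/\delta$ is
\[
\beta\sum_{a\le g+1}p_a\big(n_a+s(g+1-a)-q_a\big)+\beta\rho(u-\rho/2)+O(r).
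\]
Whenever $p_a>0$ we have $n_a+s(g+1-a)\le u+s$. Also $\sum p_a=\rho$ and $\sum p_aq_a\ge\rho^2/2$. So the exponent is at most $\beta\rho(2u-\rho)+O(rs)$. Since $|u-u_j|\le s/2$, this is $N_j+O(\eps nr)$ by (\ref{eq:N}).
\end{proof}

\begin{proof}[Proof in Case II]
Take $\alpha=\delta$. Let $p=2r$ if $j<\ell$, and $p=2r/\eps$ if $j=\ell$.

\noindent{\bf Step 1: a net independent of $G$.} Given $W$ of rank at most $p$ with $|W|_r\le2$, round its eigenvalues towards zero to numbers $\nu_i\delta/\sqrt r$, where $\nu\in\mathbb Z^p$. Then $\sum|\nu_i|\le p/\delta$. There are at most $(C/\delta)^p$ such vectors $\nu$, and $\omega(\nu):=\prod_i\max(1,|\nu_i|)\le(1+1/\delta)^p$.

For each $\nu_i\ne0$, divide the unit sphere of $\F^n$ into at most $(3|\nu_i|)^{\beta n}$ cells of diameter at most $2/|\nu_i|$. From every product of cells that contains an orthonormal tuple choose one, and use it as the eigenvectors. This gives at most $C^{nr}\omega(\nu)^{\beta n}$ net points for each $\nu$, and $W$ is within $C\delta$ of one of them, say $W'$. If $W\in\mathcal S_j(\delta)$, then (\ref{eq:phi}) gives $\|\pi_j\Phi(W')\|_\s\le C\delta\sqrt t$. Call a net point with this property a \emph{survivor}.

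\noindent{\bf Step 2: the probability of surviving.} Divide the $m$ coordinates into consecutive groups of size $h=\eps m$, and let $g=\lfloor js/h\rfloor$. The pairs of groups $(A,g-A)$ with $1\le A<g/2$ are disjoint, and their number is $q\ge js/(2h)-3/2$. The corresponding submatrices of $\Phi(W')$ are kept by $\pi_j$ and are independent.

Each of them has the form $(\eps\delta/\sqrt t)\,UDV^*$ with $U,V$ as in Lemma \ref{lem:ball}, where $D$ lists each nonzero $\nu_i$ exactly $d$ times. The size of $D$ is $k\le dp\le\eps h$, so the lemma applies with $h'=(1-\eps)h$ and $x=Ct$. Since $(Ct/k)^k\le e^{Ct}$, the point $W'$ survives with probability at most $C^{nr}\omega(\nu)^{-\beta dh'q}$. This bound is trivial when $\nu=0$.

\noindent{\bf Step 3: counting.} We have $dh'q\ge djs/2-2\eps md$ and $n\le md/2-2\eps md$. Hence $n-dh'q\le d(m-js)/2$. For both choices of $p$ we have $\beta pd(m-js)/2=N_j$. The expected number of survivors is therefore at most $C^{nr}\delta^{-N_j-p}$. As $p\le\eps nr$, Markov's inequality with a factor $e^{nr}$ completes the proof.
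\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:inj}]
Fix a small constant $\delta_1$. For $i\le2K+1$ put $\alpha_i=c\,\alpha(\eps,\delta_i)$ and $\delta_{i+1}=\alpha_i^{1/\eps}$, where $c\le\frac12\sqrt{t/m}$. Let $\xi$ be a constant much smaller than all of these. By homogeneity, it suffices to exclude matrices $W$ with $|W|_r=1$ for which the bracket in (\ref{eq:I}) or in (\ref{eq:II}) is at most $\xi$. In Case I, (\ref{eq:II}) is immediate because $\pi_\ell\Phi$ is the identity.

\noindent{\bf Step 1: a gap.} The numbers $w_j=\|\pi_j\Phi(W)\|_F$ are nondecreasing, and $w_{j_0}\le\xi$. The $2K+1$ intervals $(\alpha_i,\delta_i^\eps)$ are disjoint, so one of them contains no $w_j$. Fix this $i$, and let $j\le\ell$ be the last index with $w_j\le\alpha_i$.

\noindent{\bf Step 2: $W$ is within $C\xi$ of $\mathcal W_j$.} For (\ref{eq:I}) this is clear. For (\ref{eq:II}) in Case II we have $j=\ell$. Split $W=W_+-W_-$ into its positive and negative parts, and let $V$ be the range of $\Phi'([W_-]_r)$. Since $\Phi'(W)$ is a submatrix of $\pi_\ell\Phi(W)$,
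\[
\tr(Q_V\Phi'(W_+))\le\sqrt m\,w_\ell+9\sqrt d\,\tau_r(-W)\le C\xi\sqrt t .
\]
Lemma \ref{lem:exp} gives $\tau_{r/\eps}(W)\le\tr(Q_SW_+)\le C\xi\sqrt r$, which proves the claim. By (\ref{eq:phi}) and the choice of $\alpha_i$ and $\xi$, the nearby element of $\mathcal W_j$ belongs to $\mathcal S_j(\delta_i)$.

\noindent{\bf Step 3: a union bound.} Write $\delta=\delta_i$. Let $\mathcal U_{ij}$ be the set of all $W$ within $C\xi$ of $\mathcal S_j(\delta)$ such that $|W|_r=1$, $\|\B_0W\|_2\le\xi$, and $w_{j'}\ge\delta^\eps$ for $j<j'\le\ell$. Its elements are close to rank $2r/\eps$, so they satisfy $\|W\|_F\ge c$. The set depends only on $G,\Gamma_0,\Psi$, on which we condition. By Lemma \ref{lem:cover}, it contains a $C\delta$-net of itself of size $C^{nr}\delta^{-N_j-O(\eps nr)}$.

If some $W\in\mathcal U_{ij}$ has $\|\B W\|_2\le\xi$, then by (\ref{eq:flat}) its nearest net point $W'$ has $\|\B W'\|_2\le C\delta$. By Lemma \ref{lem:std}(b), applied to $\Gamma_1$ and to the $\Lambda_{j'}$ with $j'>j$, this has probability at most $C^{nr}\delta^{C_0\eps nr+(1-\eps)N_j}$ for each $W'$. Since $N_j=O(nr)$, a large absolute $C_0$ makes the union bound at most $C^{nr}\delta^{\eps nr}$. This is below $e^{-nr}$ when $\delta_1$ is small. There are at most $C$ pairs $(i,j)$.
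\end{proof}

\section{Recovery Algorithm}
The decoder keeps a PSD estimate $X'$ of rank at most $r$. Given data $y\approx\B X$, it judges the estimate by
\begin{equation}\label{eq:f}
f(X')=\min_{\tilde X\in\HH^n}\ \|\B\tilde X-y\|_2+|\tilde X-X'|_r .
\end{equation}
Each round sweeps through the antidiagonals of $\Phi(X)$ and produces boundedly many new estimates. Unless $f$ is already at the noise level, one of them halves it. The constants $C_1$ and $\gamma$ in Algorithm \ref{alg} depend only on $\eps$ and are fixed in the proof below.

\begin{algorithm}[ht]
\caption{Recover a PSD matrix $X$ from $y\approx\B X$.}\label{alg}
\begin{algorithmic}[1]
\STATE {\bf Input:} the data $y$ and a number of rounds $T$. Set $X'=0$.
\FOR{at most $T$ rounds}
\STATE Compute $\zeta=f(X')$ and a minimizer $\tilde X$ in (\ref{eq:f}). If $\zeta=0$, leave the loop.
\STATE Run the sweep of Lemma \ref{lem:sweep} with center $\Phi(\tilde X)$, radius $C_1\zeta$ and accuracy $\gamma$.
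\STATE For each $Z$ in its list, find $V\succeq0$ minimizing $\|\B V-y\|_2+\|\pi_\ell(\Phi(V)-Z)\|_F$.
\STATE If some $V$ has $f([V]_r)\le\zeta/2$, set $X'=[V]_r$. Otherwise leave the loop.
\ENDFOR
\STATE {\bf Output:} a minimizer $\hat X$ in (\ref{eq:f}) for the final $X'$.
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:main}{\bf Stable PSD Recovery.}
For every $\eps\in(0,1)$ there is $C$ with the following property. For $n\ge C$ and $1\le r\le n/2$, one can sample in polynomial time a normalized operator $\A$ with at most $(1+\eps)2\beta r(n-r)$ measurements. With probability at least $1-e^{-n/C}$, for all $X\succeq0$, all $y=\A(X)+e$ and all $T\ge1$, Algorithm \ref{alg} applied to $Dy$ uses at most $CT$ operations and returns $\hat X$ with
\[
\|\hat X-X\|_F+\frac{\|\hat X-X\|_\s}{\sqrt r}\le C\Big(\|e\|_2+\frac{\|X-[X]_r\|_\s}{\sqrt r}+2^{-T}\|y\|_2\Big).
\]
\end{thm}

Here $D$ is the matrix from Section \ref{sec:op}. The decoder does not need to know the noise level. The proof rests on the next lemma, which says that positivity confines the next antidiagonal to a computable space of dimension about $\beta ts$. The lemma assumes no bound on $Y$ itself, and this is why the theorem involves no condition number. Put $t'=\lceil(1+\eps)t\rceil$.

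\begin{lem}\label{lem:next}{\bf (The Next Antidiagonal.)}
For each $\gamma>0$ there is $\alpha=\alpha(\eps,\gamma)>0$ with the following property. Let $Y,Z\in\HH^m$ be PSD with $\operatorname{rank}Y\le t'$. Suppose that $W=Y-Z$ satisfies $\|W\|_F\le2$ and $\|\pi_{j-1}W\|_F\le\alpha$. From $Z$ one can compute, in $C$ operations, at most $C$ tuples $(P_1,\dots,P_K)$ of orthogonal projections of $\F^s$ with $\sum_a\dim\ker P_a\le(1+4\eps)t$, one of which satisfies
\[
\|P_aW_{ab}P_b\|_F\le\gamma\qquad\text{whenever }a<b\text{ and }a+b=j.
\]
\end{lem}
\begin{proof}
{\bf Step 1: the construction.} Let $\sigma_0$ be small in terms of $\eps$ and $\gamma$. We try each value $\sigma=\sigma_0^{20^i}$ with $0\le i\le2K/\eps$, and we take $\alpha\le\sigma^{20}$ for all of them. Call $a$ \emph{early} if $2a<j$. Put $\omega_a=\sigma^{-10}\sqrt t$ for early $a$, and $\omega_a=\sigma^4\sqrt t$ otherwise. For $v\in\F^s$ define
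\[
q_a(v)=\min\big\{\sigma^4\|x\|_2^2+\sigma^{-30}\|x-z\|_2^2+\omega_az^*Zz:\ x\in F_{\le a},\ x_a=v,\ z\in\F^m\big\},
\]
where $x_a$ is the $a$th block of $x$. This is a strictly convex least squares problem. So its minimizer is linear in $v$, and $q_a$ is a Hermitian form. Let $P_a$ project onto the span of the eigenvectors of $q_a$ with eigenvalue at most $1$. Discard the tuple if its kernels violate the stated bound.

\noindent{\bf Step 2: every tuple has small error.} Let $S_a,T_a\in\F^{m\times s}$ send $v$ to the minimizers $x,z$ for $P_av$. Then $\|S_a\|\le\sigma^{-2}$, $\|S_a-T_a\|\le\sigma^{15}$ and $T_a^*ZT_a\preceq I/\omega_a$. In particular, replacing $S$ by $T$ in any product $S_a^*WS_b$ changes it by $O(\sigma^{13})$ in Frobenius norm.

Let $a<b$ and $a+b=j$, so that $a$ is early and $b$ is not. The columns of $S_a$ lie in $F_{\le a}$, and its $a$th block is $P_a$. Therefore
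\[
\|S_a^*WS_a\|_F\le\sigma^{16},\qquad\|S_a^*WS_b-P_aW_{ab}P_b\|_F\le\sigma^{16}.
\]
It follows that both $H=Z$ and $H=Y=Z+W$ satisfy $\|T_a^*HT_a\|_F=O(\sigma^{10})$ and $\|T_b^*HT_b\|_F=O(\sigma^{-4})$. By (\ref{eq:cs}), $\|T_a^*HT_b\|_F=O(\sigma^3)$ for both. Subtracting gives $\|P_aW_{ab}P_b\|_F=O(\sigma^3)\le\gamma$.

\noindent{\bf Step 3: some tuple is kept.} Let the columns of $U$ be an orthonormal basis of the range of $Y$, and let $U_a$ be its first $as$ rows. The $U_a$ have at most $2Kt$ nonzero singular values in total. Hence for one of the values $\sigma$, at most $\eps t$ of these lie in $(\sigma^{20},\sigma]$. Let $k_a$ and $k_a^+$ count the singular values of $U_a$ above $\sigma$ and above $\sigma^{20}$, with $k_0=0$. Then
\[
\sum_a(k_a^+-k_{a-1})\le t'+\eps t .
\]

Let $\mathcal X_a$ consist of the $x\in F_{\le a}$ that are orthogonal to the top $k_a^+$ left singular vectors of $U_a$, and whose first $a-1$ blocks $x_{<a}$ lie in the span of the top $k_{a-1}$ left singular vectors of $U_{a-1}$. Then $\dim\mathcal X_a\ge s-(k_a^+-k_{a-1})$. For $x\in\mathcal X_a$ we have $\|U^*x\|_2\le\sigma^{20}\|x\|_2$ and
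\[
\sigma\|x_{<a}\|_2\le\|U_{a-1}^*x_{<a}\|_2\le\sigma^{20}\|x\|_2+\|x_a\|_2 .
\]
Thus $\|x\|_2\le4\|x_a\|_2/\sigma$, and $x\mapsto x_a$ is injective on $\mathcal X_a$.

Put $z=x-UU^*x$. Then $\|x-z\|_2\le\sigma^{20}\|x\|_2$ and $Yz=0$, so $z^*Zz=-z^*Wz$. As a form in $x\in\mathcal X_a$, this has Frobenius norm at most $2$, and at most $5\sigma^{20}$ if $a$ is early. All but $\eps t/K$ of its eigenvalues are at most $\sqrt{K/(\eps t)}$ times this norm. On a subspace of $\mathcal X_a$ of codimension at most $\eps t/K$, we therefore have
\[
q_a(x_a)\le C\sigma^4\|x\|_2^2\le C\sigma^2\|x_a\|_2^2\le\|x_a\|_2^2 .
\]
By the min-max principle, $\sum_a\dim\ker P_a\le t'+2\eps t\le(1+4\eps)t$.
\end{proof}

For any tuple $P$ of projections with this bound on the kernels, let $L_j(P)$ be the space of $W\in\HH^m$ that are supported on the blocks with $a+b=j$ and satisfy $P_aW_{ab}P_b=0$ for $a<b$. Each index occurs in at most one such pair, and there is at most one diagonal block. So $\dim L_j(P)\le\beta s(1+4\eps)t+\beta s^2$. The whole antidiagonal has dimension at most $\beta su_j+\beta s^2$. Together these give $\dim L_j(P)\le\mu_j+10\eps ts$.

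The projection onto $L_j(P)$ is Lipschitz in $P$, so these spaces have $\alpha$-nets of size $\alpha^{-Cts}$. Hence Lemma \ref{lem:corank} applies to $\Lambda_j$ with $\Delta=\eps ts$, $p=q=m$ and $\kappa\le C$. We assume its conclusion for every $j$.

\begin{lem}\label{lem:sweep}{\bf (The Sweep.)}
For each accuracy $\gamma>0$ there is $\xi=\xi(\eps,\gamma)>0$ with the following property. Let $Y\succeq0$ have rank at most $t'$. Suppose we are given a center $Y_0$ and a radius $R$ with $\|Y-Y_0\|_F\le R$, and the values of $\pi_{j_0}Y$ and of all $\Lambda_j\pi_jY$ up to errors of norm $\xi R$. Then we can compute a list containing a matrix $Z$ with $\|\pi_\ell(Y-Z)\|_F\le\gamma R$. The size of the list and the number of operations are bounded in terms of $\eps$ and $\gamma$.
\end{lem}
\begin{proof}
Rescale so that $R=1$. The convex set $\mathcal K=\{Z\succeq0:\|Z-Y_0\|_F\le1\}$ contains $Y$. Choose tolerances backwards: $\gamma_\ell=\gamma$, $\gamma_j'=c\gamma_j$, and $\gamma_{j-1}$ is the smaller of $\gamma_j'$ and the number $\alpha(\eps,\gamma_j')$ of Lemma \ref{lem:next}. Put $\xi=\gamma_{j_0}/2$.

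For each $j$ we build a bounded list in $\mathcal K$ that contains some $Z$ with $\|\pi_j(Y-Z)\|_F\le\gamma_j$. For $j=j_0$, take an element of $\mathcal K$ that best fits the given value of $\pi_{j_0}Y$.

For the step from $j-1$ to $j$, we process every member of the list and every tuple from Lemma \ref{lem:next}. For the right $Z$ and $P$, the matrix $\pi_j(Y-Z)$ is within $C\gamma_j'$ of the ball of radius $2$ in $L_j(P)$. Its image under $\Lambda_j$ is known up to $\xi$. Lemma \ref{lem:corank}(b) lists boundedly many matrices $w$, one of which satisfies $\|\pi_j(Y-Z)-w\|_F\le C\gamma_j'\le\gamma_j/2$. For each $w$, add to the new list a minimizer $Z'\in\mathcal K$ of $\|\pi_j(Z'-Z)-w\|_F$. Since $Y\in\mathcal K$, the right choice gives $\|\pi_j(Y-Z')\|_F\le\gamma_j$.
\end{proof}

If the hypotheses fail, the sweep still stops within the same number of operations, possibly with an empty list.

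\begin{proof}[Proof of Theorem \ref{thm:main}]
Replace $y$ by $Dy$ and put $\eta=\|\B X-y\|_2+\tau_r(X)/\sqrt r$. Let $X'$ be PSD of rank at most $r$, and let $\tilde X$ attain $f(X')$. Using $X$ as a competitor in (\ref{eq:f}) gives
\begin{equation}\label{eq:up}
f(X')\le\eta+|X-X'|_r .
\end{equation}
The matrix $W=\tilde X-X$ has $\|\B W\|_2\le f(X')+\eta$. It is within $f(X')+\eta$ of $X'-[X]_r$ in the norm $|\cdot|_r$, so $\tau_r(\pm W)\le\sqrt r(f(X')+\eta)$. By (\ref{eq:I}) and then (\ref{eq:flat}),
\begin{equation}\label{eq:down}
|\tilde X-X|_r+\|\tilde X-X\|_F+\|\Phi(\tilde X-X)\|_F\le C(f(X')+\eta).
\end{equation}

We claim that a round succeeds whenever $\eta\le c\zeta$. Let $Y=[\Phi(X)]_{t'}$. We have $\tau_t(\Phi(X))\le9\sqrt d\,\tau_r(X)$, and hence
\begin{equation}\label{eq:tail}
\|\Phi(X)-Y\|_F\le\tau_t(\Phi(X))/\sqrt{\eps t}\le C\eta .
\end{equation}
So $y$ supplies the measurements of $Y$ needed in Lemma \ref{lem:sweep}, with error at most $C\eta$. By (\ref{eq:down}) and (\ref{eq:tail}), there is a constant $C_1$ such that $\|Y-\Phi(\tilde X)\|_F\le C_1\zeta$ whenever $\eta\le\zeta$. If $\eta/\zeta$ is small in terms of $\eps$ and $\gamma$, the sweep therefore returns some $Z$ with $\|\pi_\ell(\Phi(X)-Z)\|_F\le C(\gamma\zeta+\eta)$.

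For this $Z$, the matrix $X$ is feasible in line 5, so the optimal value there is at most $C(\gamma\zeta+\eta)$. The minimizer $V$ is PSD, so $\tau_r(X-V)\le\tau_r(X)$. Applying (\ref{eq:II}) to $V-X$ gives $|V-X|_r\le C(\gamma\zeta+\eta)$. Since $|[V]_r-X|_r\le\eta+2|V-X|_r$, (\ref{eq:up}) gives $f([V]_r)\le C(\gamma\zeta+\eta)$. This $C$ does not depend on $\gamma$. Choosing first $\gamma$ and then $c$ small makes the bound at most $\zeta/2$, as claimed.

Initially $f(0)\le\|y\|_2$. At termination we therefore have $f(X')\le\max(\eta/c,\,2^{-T}\|y\|_2)$, and (\ref{eq:down}) proves the theorem.
\end{proof}

\section{Extension to List Recovery}
Below the injectivity threshold some matrices cannot be told apart. We now show that one can still compute a short list of candidates, all the way down to the number of degrees of freedom.

\subsection{Operator}
Keep the parameters of Section \ref{sec:op}. Let $Y=X$ in Case I and $Y=\Phi'(X)$ in Case II, again divided into blocks of size $s$. Write $Y_{<b,b}$ for the part of block column $b$ above the diagonal, and $Y_{<b}$ for the leading submatrix with $b-1$ block rows. We record $\B_0X$ and all diagonal blocks $Y_{bb}$. For each $b\ge2$ we also apply to $Y_{<b,b}$ an independent Gaussian map with
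\[
\lceil\beta s\min(t,(b-1)s)+8\eps ts\rceil
\]
rows. Up to $O(\eps nr)$, the total is at most $\beta(nr-r^2/2)$ in Case I and $\beta tm/2$ in Case II. Both are at most $(1+O(\eps))\beta r(n-r/2)$. We normalize the operator as before.

\subsection{Recovery}
\begin{thm}\label{thm:list}{\bf List Recovery.}
For every $\eps\in(0,1)$ there is $C$ with the following property. For $n\ge C$ and $1\le r\le n/2$, one can sample in polynomial time a normalized operator $\A$ with at most $(1+\eps)\beta r(n-r/2)$ measurements. With probability at least $1-e^{-n/C}$, the following holds for all $\delta\in(0,1/2)$, all $X\succeq0$ with $\|X\|_F\le1$, and all $y=\A(X)+e$ such that
\[
\|e\|_2+\|X-[X]_r\|_\s/\sqrt r\le\delta^C .
\]
From $y$ and $\delta$ one can compute, in $\delta^{-C}$ operations, a list of at most $\delta^{-C}$ matrices, one of which is within $\delta$ of $X$ in Frobenius norm.
\end{thm}
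\begin{proof}
Let $\theta_1$ be a large power of $\delta$, to be fixed at the end. We may assume that it bounds the noise in the recorded values plus $\tau_r(X)/\sqrt r$. By (\ref{eq:tail}), $Y$ is within $C\theta_1$ of a PSD matrix of rank at most $t'$. Also $|X|_r\le2$, so $\tr Y\le C\sqrt t$. Let $\tilde X$ minimize $|\tilde X|_r$ plus the distance from $\B_0\tilde X$ to the recorded value of $\B_0X$. As in (\ref{eq:flat}), $\|\Phi(\tilde X-X)\|_F\le C$. Thus $Y$ lies in a known Frobenius ball of radius $C$.

\noindent{\bf Step 1: a list for $Y$.} Suppose $Z$ is within $\theta\in[\theta_1,1]$ of $Y_{<b}$. For $b=2$, the recorded value of $Y_{11}$ is such a matrix with $\theta=\theta_1$. Let $Q$ project onto the kernel of $[Z]_{t'}$. Then
\[
\|QY_{<b}Q\|_F\le\theta+\|Z-[Z]_{t'}\|_F\le C\theta .
\]
Define $Q'$ in the same way from the recorded value of $Y_{bb}$, with $k=\lfloor\eps ts/m\rfloor\ge ct$ in place of $t'$. Then $\|Q'Y_{bb}Q'\|_F\le2\theta_1+\tr Y/\sqrt k\le C$. By (\ref{eq:cs}), $Y_{<b,b}$ is within $C\sqrt\theta$ of the space $L=\{H:QHQ'=0\}$.

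This space has dimension at most $\beta s\min(t,(b-1)s)+6\eps ts$. Identify a block column with the Hermitian matrix that it determines. Then Lemma \ref{lem:corank} applies, as in the previous section, to the family of all such $L$. It lists $\theta^{-C}$ guesses for $Y_{<b,b}$, one of which has error at most $C\sqrt\theta$. Append each guess, together with the recorded $Y_{bb}$, to $Z$. After at most $K$ steps we have $\theta_1^{-C}$ matrices. One of them, again called $Z$, is within $\theta=C\theta_1^{2^{-K}}$ of $Y$. In Case I this is the required list.

\noindent{\bf Step 2: a list for $X$ in Case II.} We treat each matrix of the list as follows, and analyze the good one. Let $V$ be the range of $[Z]_{t'}$, so that $\|Q_V\Phi'(X)Q_V\|_F\le C\theta$. Compute $S$ as in Lemma \ref{lem:exp}. Then $\|Q_SXQ_S\|_F\le C\theta$, and (\ref{eq:cs}) shows that $H=X-P_SXP_S$ has $\|H\|_F\le C\sqrt\theta$. The matrix $H$ is within $2\tau_r(X)$ of rank $2r$ in nuclear norm. Hence $|H|_r\le C\sqrt\theta$, and $\|\Gamma_0H\|_2\le C\sqrt\theta$ by Lemma \ref{lem:std}(c).

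The Hermitian matrices supported on $S$ form a space of dimension at most $r^2/\eps^2\le\eps nr/2$. Lemma \ref{lem:corank} applies to $\Gamma_0$ and the family of all such spaces, with $\Delta=\eps nr/2$, $p=n$ and $q=r/\eps$. It lists $\theta^{-C}$ matrices, one of which is within $C\sqrt\theta$ of $P_SXP_S$ and therefore of $X$.

In both cases, a sufficiently large power $\theta_1$ of $\delta$ makes the final error at most $\delta$.
\end{proof}

The count in Theorem \ref{thm:list} is optimal over both fields, up to the factor $1+\eps$. The PSD matrices of rank $r$ in the open unit ball form a manifold of dimension at least $\beta r(n-r/2)$. By the constant rank theorem, any $M$ linear measurements are constant on some submanifold of dimension at least $\beta r(n-r/2)-M$. Covering that submanifold by $\delta^{-C}$ balls of radius $\delta$ for all small $\delta$ forces $M\ge\beta r(n-r/2)-C$.

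\end{document}
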